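# How Many Pairs Must a Platform Price? Sparse Tolls in Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that may charge a toll on every pairwise interaction can extract the first-best surplus. We ask how many pairs it must toll to extract a share $1-\varepsilon$. The setting is Hoshino and Pancs's (2026) two-sided market, with known symmetric benefits, personalized access prices, and vanishing best-response noise. For small $\varepsilon$ and a large number $n$ of agents, we determine the worst-case count. It is asymptotic to $\frac n2\varepsilon^{-1}\log(1/\varepsilon)$ if all standalone and interaction values are nonnegative. It is of order $n^{3/2}\varepsilon^{-1}\log(1/\varepsilon)$ if interaction values may be negative but standalone values may not. If standalone values may be negative, every pair may have to be tolled.

**Keywords:** two-sided markets, platforms, contracting with externalities, surplus extraction, sparse contracts

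**JEL Classification Numbers:** C72, D42, D85, D86

## 1 Introduction

Platforms make money in two ways. They sell access, as a dating site does with its subscriptions, and they charge for interactions, as a freelancing site does with its commissions. Access is the simpler product, because the buyer's bill depends on nobody else. A charge on an interaction, which we call a **toll**, ties one customer's bill to another customer's conduct. The platform must meter the pair, and both customers must be able to check the meter.

Tolls are nevertheless valuable. When benefits come only from interactions and are nonnegative, a platform that sells only access collects half of the surplus. It concedes the other half to keep its customers from coordinating on staying away. Hoshino and Pancs (2026) show that a platform that tolls every pair collects the whole surplus as the noise in agents' best responses vanishes. With a million customers on each side, their scheme meters a trillion pairs. We ask how many of these meters are needed.

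A toll does more than collect the value of the interaction on which it is levied. Suppose the platform places a large toll on Alice and Bob and lowers both of their access prices by the same amount. If both come, nothing has changed. If Bob stays away, Alice keeps the discount and avoids the toll, so she is eager to come. The two never stay away together, and the toll therefore disables every walkout that would involve both of them. The platform's problem is to disable the most threatening walkouts with few tolls.

We show that the platform's loss at a given set of participants is the value of a linear program with one constraint for each coalition that contains no tolled pair (Proposition 1). We then find the number of tolls that guarantees a share $1-\varepsilon$ of the first-best welfare in every $n$-agent market of a given class. Write $g(\varepsilon)\equiv\varepsilon^{-1}\log(1/\varepsilon)$. With vanishing noise, small $\varepsilon$, and large $n$, the answers are:

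| Standalone values | Interaction values | Tolls needed in the worst case | Result |
|---|---|---|---|
| nonnegative | nonnegative | $(1+o(1))\,\frac n2\,g(\varepsilon)$ | Proposition 2 |
| nonnegative | any sign | $\Theta\big(n^{3/2}g(\varepsilon)\big)$ | Proposition 3 |
| any sign | nonnegative | exactly $\lfloor n^2/4\rfloor$ | Proposition 4 |

In the first row, the number of tolls per agent does not grow with the market. A thousand tolls per agent, on average, secure more than 98% of the surplus however large and however heterogeneous the market is. Heterogeneity does not even affect the leading constant, because the worst case is the market in which all pairs are alike.

In the second row, some agents dislike each other. Dislikes allow a market to contain many overlapping communities, each of which could stage a walkout. The number of tolls per agent must then grow as $\sqrt n$ in the worst case, but no faster.

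In the third row, participation costs can absorb nearly all of the interaction benefits. A single untolled pair can then cost the platform its entire revenue.

### Related Literature

Three strands of work are relevant: contracts that do not condition on others' participation, contracts that condition on it freely, and the combinatorics of sparse graphs.

The first strand has no tolls. Segal (2003), Winter (2004), and Bernstein and Winter (2012) study the divide-and-conquer offers that make participation the unique equilibrium outcome. Chan (2021, 2025) derives such offers under potential maximization, which is the small-noise limit used here. Coalitional constraints of the core type appear in Morris, Oyama and Takahashi's (2022) analysis of information and transfers. Our linear program reduces to constraints of this type when no pair is tolled. Halac, Kremer and Winter (2024) also ration a contractual instrument in a coordination problem, although their instrument is the monitoring of teams' effort.

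The second strand places no limit on contingent payments. That insurance against others' absence removes coordination failure goes back to Dybvig and Spatt (1983). Related ideas appear in Segal's (1999) multilateral contracts and Weyl's (2010) insulating tariffs. Hoshino and Pancs's (2026) Proposition 6, which obtains full extraction under pair-specific benefits, is our point of departure. We know of no earlier bounds on revenue as a function of the number of priced pairs.

The third strand supplies techniques. The order $\log d/d$ is familiar from $\varepsilon$-nets (Haussler and Welzl, 1987; Komlós, Pach and Woeginger, 1992) and from balanced independent sets in bipartite graphs of degree $d$ (Axenovich, Sereni, Snyder and Weber, 2021; Chakraborti, 2023). The random-subset step in Lemma A.2 is borrowed from the latter literature. Our problem differs in that the platform may answer a threat by paying rents, so that fractional packings of coalitions matter and the largest coalition alone does not decide the answer. Lemma A.1 combines the expansion of Fortuin and Kasteleyn (1972) with the rounding of Kleinberg and Tardos (2002). The counting in Lemma A.3 is in the spirit of Kleitman and Winston (1982) and Alon and Rödl (2005). The market behind the $n^{3/2}$ lower bound is built on a conference matrix of the kind introduced by Paley (1933).

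## 2 The Model

The market is that of Hoshino and Pancs (2026). A set $N$ of $n$ agents is divided into sides $N_1$ and $N_2$. Agent $i$ derives a standalone value $b_i$ from participating. Participants $i$ and $j$ on opposite sides each derive an interaction value $W_{ij}=W_{ji}$. We set $W_{ij}=0$ within a side.

For any vector $h$, any symmetric array $V$ with zero diagonal, and any $S\subseteq N$, write

$$h(S)\equiv\sum_{i\in S}h_i,\qquad V(i,S)\equiv\sum_{j\in S}V_{ij},\qquad V(S)\equiv\frac12\sum_{i\in S}V(i,S).$$

Thus $V(S)$ counts each pair in $S$ once. Logarithms are natural, $a^+\equiv\max\{a,0\}$, and $a^-\equiv(-a)^+$. If the set of participants is $X$, welfare is

$$U(X)\equiv b(X)+2W(X).$$

The **first-best welfare** is $U^*\equiv\max_X U(X)\ge0$.

The platform knows $(\mathbf W,\mathbf b)$. It charges each participant $i$ an access price $p_i$, and it charges each member of a participating cross-side pair $ij$ a toll $P_{ij}$. Prices may have either sign. Revenue at $X$ is $R(X)\equiv p(X)+2P(X)$, and the participation game has the potential

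$$\Phi(X)\equiv(b-p)(X)+(W-P)(X).$$

Agents play the stochastic best-response equilibrium (sBRE) with noise $\sigma>0$. By Hoshino and Pancs's Proposition 1, it assigns to $X$ a probability proportional to $\exp(\Phi(X)/\sigma)$.

A **toll network** $H$ is a set of cross-side pairs. Let $\Pi_\sigma(H)$ be the supremum of expected revenue over all prices with $P_{ij}=0$ for $ij\notin H$. We study

$$\Pi(H)\equiv\lim_{\sigma\to0}\Pi_\sigma(H).$$

Proposition 1 shows that this limit exists.

### Discussion of the Model's Assumptions

We count the pairs that are tolled and not the distinct toll levels. The number of levels is never a constraint: Proposition 1 shows that a single, sufficiently high level suffices. What $H$ records is whose conduct enters whose bill.

Prices may depend on $\sigma$ and are not bounded, which strengthens our lower bounds. Our upper bounds use tolls on the order of the largest sum of absolute interaction values of any one agent, offset by access discounts.

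The noise vanishes before the market grows. Our counts concern the existence of good prices, and we make no general claim about the cost of computing them.

## 3 Rents

Call a coalition **untolled** if it contains no pair in $H$. A vector of rents $h\in\mathbb R_+^X$ **deters walkouts** from $X$ if

$$h(S)\ge W(S)\qquad\text{for every untolled }S\subseteq X.\tag{1}$$

Let $\rho(X,H)$ be the least value of $h(X)$ among such vectors.

To interpret (1), suppose that each participant $i$ earns $h_i$ when all of $X$ participates. Summing the rents in $S$ counts every interaction inside $S$ twice, whereas the potential counts it once. If an untolled $S$ leaves, the potential therefore falls by only $h(S)-W(S)$. Condition (1) says that no such departure raises the potential.

**Proposition 1 (Revenue from a Toll Network).** *For every market and every toll network,*

$$\Pi(H)=\max_{X\subseteq N}\{U(X)-\rho(X,H)\}.$$

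*Moreover, let $h$ deter walkouts from $X$, let $\delta>0$, and let $L>\max_i\sum_jW_{ij}^+$. Choose any tolls with $P_{ij}\ge W_{ij}+L$ on $H$ and $P_{ij}=0$ elsewhere. Choose access prices that leave each $i\in X$ the payoff $h_i+\delta$ at $X$ and that are prohibitive for everyone else. Then $X$ is the unique maximizer of the potential.*

The proof is in Appendix A.1. The two known benchmarks follow at once. If every pair is tolled, then $\rho=0$ and $\Pi(H)=U^*$. If no pair is tolled and $\mathbf W\ge0$, then $\rho(X,\varnothing)=W(X)$: the coalition $S=X$ requires that much, and the rents $h_i=W(i,X)/2$ satisfy (1). The platform then concedes half of the interaction surplus $2W(X)$.

## 4 Counting Tolls

### 4.1 The Problem

For a class of markets, consider the least $K$ such that every $n$-agent market in the class has a toll network with

$$|H|\le K\qquad\text{and}\qquad\Pi(H)\ge(1-\varepsilon)U^*.$$

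Denote this number by

- $K_1(n,\varepsilon)$ for the class with $\mathbf b\ge0$ and $\mathbf W\ge0$;
- $K_2(n,\varepsilon)$ for the class with $\mathbf b\ge0$ and arbitrary $\mathbf W$;
- $K_3(n,\varepsilon)$ for the class with arbitrary $\mathbf b$ and $\mathbf W\ge0$.

The phrase "for small $\varepsilon$ and large $n$" means for every $\varepsilon$ below some threshold and every $n$ above a threshold that may depend on $\varepsilon$.

### 4.2 Nonnegative Values

A network with $K$ tolls makes the average agent a party to $d\equiv2K/n$ of them.

**Proposition 2 (Linearly Many Tolls).** *Suppose that $\mathbf b\ge0$ and $\mathbf W\ge0$. For every integer $K\ge3n$, some network with at most $K$ tolls satisfies*

$$\Pi(H)\ge\left(1-\frac{\log d+\log\log d+7}{d}\right)U^*.\tag{2}$$

*The leading term cannot be improved: for every $\eta>0$, for small $\varepsilon$ and large $n$,*

$$(1-\eta)\frac n2g(\varepsilon)\le K_1(n,\varepsilon)\le(1+\eta)\frac n2g(\varepsilon).$$

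The proof is in Appendix A.2. The platform tolls pairs at random, at a rate proportional to their interaction values. A coalition then escapes with a probability that is exponentially small in the value of its internal interactions. A union bound over coalitions would give $\log n$ in place of $\log d$. To remove the dependence on market size, we describe coalitions by their spanning forests and bound all disjoint families of coalitions at once.

The lower bound comes from the homogeneous market. However the tolls are arranged, a random fraction of about $\log d/d$ of one side has no toll with a much larger fraction of the other side. Members of the larger group must be paid nearly the full value of interacting with the smaller group. The same argument applies with the sides reversed, so both sides earn this rent.

### 4.3 Dislikes

When interaction values have both signs, Proposition 2 can be applied to their positive parts. The resulting bound is weak, because the sum of the positive parts can be far larger than welfare. The next result shows that this weakness is partly unavoidable.

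**Proposition 3 (The Price of Dislikes).** *There are absolute constants $0<c<C$ such that, for small $\varepsilon$ and large $n$,*

$$c\,n^{3/2}g(\varepsilon)\le K_2(n,\varepsilon)\le C\,n^{3/2}g(\varepsilon).$$

The proof is in Appendix A.3. For the lower bound, give each agent about $\sqrt n$ traits, each with about $\sqrt n$ possible values. Arrange the traits so that any two agents with different profiles agree on exactly one. Agreement attracts for half of the traits and repels for the other half. Each attractive trait partitions the market into communities, and each such partition supports a threat that is worth a constant share of welfare. No toll lies inside the communities of two different traits, unless it joins two agents with identical profiles. The platform must therefore spend of order $n\,g(\varepsilon)$ tolls on each of about $\sqrt n$ traits.

The upper bound says that no pattern of likes and dislikes is worse by more than a constant factor. Nonnegative standalone values imply that welfare bounds the operator norm of a rescaled $\mathbf W$. A matrix with bounded norm has few coalitions in which every member gains substantially through many small interactions, and random tolls hit all of them. Coalitions held together by large interactions are handled by the argument behind Proposition 2.

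### 4.4 Participation Costs

**Proposition 4 (Every Pair May Matter).** *For all $n\ge2$ and $\varepsilon\in(0,1)$, we have $K_3(n,\varepsilon)=\lfloor n^2/4\rfloor$. Indeed, in some market with $\mathbf W\ge0$ and $U^*>0$, leaving any one pair untolled gives $\Pi(H)=0$.*

*Proof.* There are at most $\lfloor n^2/4\rfloor$ cross-side pairs, and tolling all of them yields $U^*$.

For the converse, let the sides have $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$ agents, and let $W_{ij}=1$ across sides. Let $b_i=1/n_1-n_2$ on side 1 and $b_j=-n_1$ on side 2. If $a_1$ and $a_2$ agents participate on the two sides, welfare is

$$\frac{a_1}{n_1}-a_1(n_2-a_2)-a_2(n_1-a_1).$$

This equals 1 when everyone participates and is nonpositive otherwise. If some pair is untolled, then (1) applied to that pair gives $\rho(N,H)\ge1$. Proposition 1 then gives $\Pi(H)=0$. ∎

The example relies on a thin margin. Suppose instead that $\mathbf W\ge0$ and that some welfare maximizer $X^*$ has $U^*\ge2\tau W(X^*)$ for a $\tau>0$. Applying Lemma A.1 to the pairs inside $X^*$ gives (2) with the loss term divided by $\tau$, whatever the signs of the standalone values.

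## 5 Extensions

### 5.1 Unique Nash Implementation

The orders of magnitude in Section 4 do not depend on the selection that sBRE makes. Let $\Pi^{N}(H)$ be the supremum of revenue over prices, with tolls confined to $H$, under which the noiseless game has a unique pure-strategy Nash equilibrium.

**Remark 1.** $\max_X\{U(X)-2\rho(X,H)\}\le\Pi^N(H)\le\Pi(H)$.

*Proof.* Every maximizer of the potential is an equilibrium. A unique pure equilibrium is therefore the unique maximizer, and sBRE concentrates on it. This gives the second inequality.

For the first, use the prices of Proposition 1 with rents $2h_i+\delta$, and put $V\equiv W-P$. The set $X$ is an equilibrium. Any pure equilibrium has the form $X\setminus S$ and satisfies $V(i,S)\ge2h_i+\delta$ for all $i\in S$. A member of a tolled pair inside $S$ would have $V(i,S)<0$, so $S$ is untolled. Summing over $S$ gives $2W(S)\ge2h(S)+\delta|S|$. By (1), $S$ is empty. Now let $\delta\to0$. ∎

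All of our upper bounds control $\rho$ at a welfare maximizer. Requiring a unique equilibrium therefore at most replaces $\varepsilon$ by $\varepsilon/2$ in them.

### 5.2 Pricing without Pair-Specific Estimates

At the cost of a factor $\log n$, a platform in a dense market can choose its tolls without knowing any individual interaction value.

**Remark 2.** *Suppose that $\mathbf b\ge0$, that $0\le W_{ij}\le\bar w$, and that $W(N)\ge\kappa\bar wn^2$, for known $\bar w,\kappa>0$. Suppose that the platform otherwise knows only each agent's total benefit $b_i+W(i,N)$. Then it can toll at most $n\log n/(2\varepsilon\kappa)$ pairs in expectation and, with probability at least $1-2/n$, earn at least $(1-\varepsilon)U^*$ as $\sigma\to0$.*

*Proof.* Put $\bar h\equiv\varepsilon\kappa\bar wn$ and $t\equiv2\log n/\bar h$. Toll each cross-side pair independently with probability $1-e^{-t\bar w}$, at the level $(n+1)\bar w$. The expected number of tolls is at most $t\bar wn^2/4$, as claimed.

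A coalition with $W(S)>\bar h|S|$ is untolled with probability at most $n^{-2|S|}$. The uniform rent $\bar h$ therefore deters walkouts from $N$ except with probability $(1+n^{-2})^n-1\le2/n$. The total rent is $n\bar h\le\varepsilon U^*/2$. The access prices of Proposition 1, with $\delta=\bar h$, depend only on the tolls and on the total benefits. ∎

### 5.3 Same-Side Externalities

The proofs of Proposition 1 and Lemma A.1 do not use the division into sides. The revenue formula and the guarantee (2) therefore hold for general binary-action games with symmetric pair-specific effects, in which any pair may be tolled. As before, (2) requires nonnegative values. Our lower bounds are proved for cross-side tolls, and Proposition 3 is proved for two-sided markets. We do not determine the worst-case counts for general games.

## A Appendix: Omitted Proofs

### A.1 Proof of Proposition 1

Put $V\equiv W-P$, and let $u_i(X)\equiv b_i-p_i+V(i,X)$ be $i$'s gain from participating. It does not depend on whether $i\in X$. Direct expansion gives, for $S\subseteq X$,

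$$R(X)=U(X)-\sum_{i\in X}u_i(X),\qquad\Phi(X)-\Phi(X\setminus S)=\sum_{i\in S}u_i(X)-V(S).\tag{A.1}$$

**Upper bound.** Fix any admissible prices and put $D(X)\equiv\max\Phi-\Phi(X)$. If $S\subseteq X$ is untolled, then $V(S)=W(S)$, so (A.1) gives $\sum_{i\in S}u_i(X)+D(X)\ge W(S)$. Hence the rents $h_i=u_i(X)^++D(X)$ deter walkouts from $X$, and

$$R(X)\le U(X)-\rho(X,H)+nD(X)+\sum_{i\in X}u_i(X)^-.$$

We bound the expectations of the last two terms. Under sBRE, $\mathbb E\Phi$ plus $\sigma$ times the entropy equals $\sigma\log\sum_Xe^{\Phi(X)/\sigma}\ge\max\Phi$. The entropy is at most $n\log2$, so $\mathbb ED\le\sigma n\log2$.

Given the others' actions, $i$ participates with probability $1/(1+e^{-u_i/\sigma})$. Hence

$$\mathbb E\big[\mathbf 1_{\{i\in X\}}u_i^-\big]\le\sigma\sup_{s\ge0}\frac{s}{1+e^s}\le\sigma.$$

Uniformly over prices, expected revenue is therefore at most

$$\max_X\{U(X)-\rho(X,H)\}+\sigma(n^2\log2+n).$$

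**Lower bound.** Take the prices in the statement. Agents outside $X$ lose from participating whatever the others do, so every maximizer of $\Phi$ has the form $X\setminus S$. By (A.1), $S$ minimizes $h(S)+\delta|S|-V(S)$ over subsets of $X$.

If $S$ contained a tolled pair $ij$, then $V(i,S)\le-L+\sum_kW_{ik}^+<0$, and deleting $i$ from $S$ would lower this expression. So $S$ is untolled. By (1), the expression is then at least $\delta|S|$, whereas it is zero at the empty set. Hence $S$ is empty.

As $\sigma\to0$, sBRE concentrates on $X$, and revenue converges to $U(X)-h(X)-\delta|X|$. Optimize over $X$ and $h$, and let $\delta\to0$. ∎

### A.2 Proof of Proposition 2

**Lemma A.1.** *Let $w_{ij}\ge0$ be weights on the pairs of an $n$-element set $N$. Let $K\ge3n$ be an integer, and put $\ell\equiv\log(K/n)$. There are a set $H$ of at most $K$ pairs, all of positive weight, and a vector $h\ge0$ such that $h(S)\ge w(S)$ for every untolled $S$ and*

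$$h(N)\le\frac nK(\ell+\log\ell+7)\,w(N).$$

*Proof.* If $w(N)=0$ or $K\ge\binom n2$, toll every pair of positive weight and take $h=0$. Otherwise $K+1\le n^2$ and $1<\ell\le\log n$. Put

$$t\equiv\frac K{w(N)},\qquad u\equiv\frac1\ell,\qquad z\equiv\frac{un}K<1.$$

*Step 1: Choosing the tolls.* Put each pair in $H$ independently with probability $\pi_{ij}\equiv1-e^{-tw_{ij}}$. Then $\mathbb E|H|=\sum\pi_{ij}\le K$.

For a set $F$ of pairs, let $[F]$ be the set of all pairs whose members lie in the same component of the graph $(N,F)$. Let $w[F]$ be the total weight of $[F]$. Define

$$Y\equiv\sum_F\Big(\prod_{ij\in F}z\pi_{ij}\Big)e^{tw[F]}\,\mathbf 1_{\{H\cap[F]=\varnothing\}},$$

where the sum is over all sets of pairs. The indicator has expectation $e^{-tw[F]}$, so

$$\mathbb EY=\prod_{ij}(1+z\pi_{ij})\le e^{zK}=e^{un}.$$

By Markov's inequality, $|H|\le K$ with probability at least $1/(K+1)$. Some realization therefore has $|H|\le K$ and $Y\le n^2e^{un}$. Fix it.

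*Step 2: Disjoint coalitions.* Let $S_1,\dots,S_r$ be disjoint untolled sets with $v$ members in all. Let $E_0$ be the set of pairs that lie inside one of them. Then

$$\exp\Big(t\sum_aw(S_a)\Big)=\sum_{E\subseteq E_0}\prod_{ij\in E}(e^{tw_{ij}}-1).$$

Assign to each $E$ one of its spanning forests $F$. Then $F\subseteq E\subseteq[F]\subseteq E_0$ and $|F|\le v$. The terms assigned to a given $F$ sum to at most

$$\prod_{ij\in F}(e^{tw_{ij}}-1)\prod_{ij\in[F]\setminus F}e^{tw_{ij}}=\Big(\prod_{ij\in F}\pi_{ij}\Big)e^{tw[F]}.$$

Since $H$ does not meet $E_0$, the whole sum is at most $z^{-v}Y$. Taking logarithms,

$$t\sum_aw(S_a)\le v(\ell+\log\ell)+un+2\log n.\tag{A.2}$$

*Step 3: Fractional coalitions.* Let $\rho$ be the least $h(N)$ that satisfies the lemma's constraints. By linear-programming duality, $\rho=\sum_Sy_Sw(S)$ for some weights $y_S\ge0$ on nonempty untolled sets with $\sum_{S\ni i}y_S\le1$ for every $i$.

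Give each $S$ an independent exponential clock with rate $y_S$, and stop at the time $T$ defined by $1-e^{-T}=u$. When the clock of $S$ rings, $S$ claims those of its members who are still unclaimed. The claimed pieces are disjoint and untolled. Each agent is claimed with probability at most $u$.

Fix a pair $ij$. Put $y_{ij}\equiv\sum_{S\ni i,j}y_S$, and let $r_{ij}\le2$ be the total rate of the sets that contain $i$ or $j$. If $y_{ij}>0$, the two agents end up in the same piece with probability

$$y_{ij}\frac{1-e^{-r_{ij}T}}{r_{ij}}\ge y_{ij}\frac{1-e^{-2T}}2=y_{ij}\,u\Big(1-\frac u2\Big).$$

Take expectations in (A.2), use $\sum w_{ij}y_{ij}=\rho$, and divide by $u$:

$$t\rho\Big(1-\frac1{2\ell}\Big)\le n(\ell+\log\ell+1)+2\ell\log n\le n(\ell+\log\ell+3).$$

The last step uses $\ell\log n\le(\log n)^2\le n$. Finally, $(1-1/(2\ell))^{-1}=1+1/(2\ell-1)$ and $(\ell+\log\ell+3)/(2\ell-1)\le4$. Hence $t\rho\le n(\ell+\log\ell+7)$. ∎

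The **unit market** of size $m$ has $m$ agents on each side and $W_{ij}=1$ for every cross-side pair.

**Lemma A.2.** *Fix $\eta\in(0,1)$. The following holds for all sufficiently large $d$ and all $m$ sufficiently large given $d$. In the unit market, let $|H|\le dm$, and let $h$ deter walkouts from a set $X$ with $m_1$ and $m_2$ agents on the two sides. Then*

$$m(2m-m_1-m_2)+h(X)\ge(1-\eta)\Lambda,\qquad\text{where }\Lambda\equiv\frac{2m^2\log d}d.$$

*Proof.* We may assume that the left-hand side is below $\Lambda$. Then $h(X)\le\Lambda$ and $m_1,m_2\ge m(1-2\log d/d)$. Write $X_1$ and $X_2$ for the two sides of $X$. By symmetry, it suffices to show that $h(X_2)\ge(1-\eta)\Lambda/2$.

Fix $\xi\in(0,1)$ with $(1-\xi)^3/(1+\xi)>1-\eta$, and put $J\equiv\lceil\xi^{-2}\rceil$. Let $d_j$ be the number of tolls between $j\in X_2$ and $X_1$. For $k=1,\dots,J$, define

$$C_k\equiv\{j\in X_2:(k-1)\xi d\le d_j<k\xi d\},\qquad\alpha_k\equiv\frac{(1-\xi)\log d}{k\xi d},\qquad\beta\equiv\tfrac12d^{-(1-\xi)}.$$

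For large $d$, we have $\alpha_k<1$ and $(1-\alpha_k)^{k\xi d}\ge\beta$ for every $k\le J$.

Fix $k$. Form $A$ by including each member of $X_1$ independently with probability $\alpha_k$. Form $B$ by including each $j\in C_k$ who has no toll with $A$, using an independent coin with success probability $\beta/(1-\alpha_k)^{d_j}$. Each $j\in C_k$ then belongs to $B$ with probability exactly $\beta$. Conditional on this event, $|A|$ has mean $\alpha_k(m_1-d_j)$.

The coalition $A\cup B$ is untolled, so $h(A)+h(B)\ge|A||B|$. Taking expectations,

$$\alpha_kh(X_1)+\beta h(C_k)\ge\beta\alpha_k(m_1-J\xi d)|C_k|.$$

Divide by $\beta$ and sum over $k$:

$$h(X_2)\ge(m_1-J\xi d)\sum_k\alpha_k|C_k|-\frac{J\alpha_1}\beta\Lambda.\tag{A.3}$$

Agents outside $C\equiv\bigcup_kC_k$ have $d_j\ge d/\xi$, so $|C|\ge m_2-\xi m$. For $j\in C_k$, we have $k\xi d\le d_j+\xi d$. By the Cauchy–Schwarz inequality,

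$$\sum_k\alpha_k|C_k|\ge(1-\xi)\log d\sum_{j\in C}\frac1{d_j+\xi d}\ge(1-\xi)\log d\,\frac{(m_2-\xi m)^2}{(1+\xi)dm}.$$

Also $J\alpha_1/\beta=O(d^{-\xi}\log d)$. Substitute these bounds and the lower bounds on $m_1$ and $m_2$ into (A.3), and divide by $\Lambda/2$. As first $m\to\infty$ and then $d\to\infty$, the resulting bound tends to $(1-\xi)^3/(1+\xi)>1-\eta$. ∎

**Proof of the proposition.** With nonnegative values, $U^*=U(N)\ge2W(N)$. Lemma A.1 with $w=W$, together with Proposition 1, gives (2). If $d$ is asymptotic to $(1+\eta)g(\varepsilon)$, the loss term in (2) is asymptotic to $\varepsilon/(1+\eta)$ as $\varepsilon\to0$. This proves the upper bound on $K_1$.

For the lower bound, we may take $\eta<1$. Use the unit market with $m=\lfloor n/2\rfloor$ and $\mathbf b=0$. If $n$ is odd, add an agent whose values are all zero. Such an agent adds no welfare and cannot lower $\rho$, because coalitions may omit that agent. We have $U^*=2m^2$ and

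$$U^*-U(X)=2(m^2-m_1m_2)\ge m(2m-m_1-m_2).$$

Put $d=(1-\eta/2)g(\varepsilon)$ and apply Lemma A.2 with $\eta/4$ in place of $\eta$. Every network with at most $dm$ tolls loses a share of at least $(1-\eta/4)\log d/d$ of $U^*$. This share exceeds $\varepsilon$ when $\varepsilon$ is small. Hence $K_1>dm\ge(1-\eta)\frac n2g(\varepsilon)$ for large $n$. ∎

### A.3 Proof of Proposition 3

#### Part 1: The Upper Bound

**Lemma A.3.** *Fix $\gamma\in(0,1/2]$, and let $m$ be sufficiently large given $\gamma$. Let $M$ be the symmetric matrix of interaction values of a two-sided market whose agent set $N$ has $m$ members. Suppose that $M$ has operator norm at most 1. Then there are a network with at most*

$$\Big(1+\frac2\gamma\log\frac{1600}{\gamma^2}\Big)m^{3/2}$$

*tolls and a vector $h$ that deters walkouts from $N$ with $h(N)\le2\gamma m$.*

*Proof.* Let $Q(S)$ be the sum of $M_{ij}^2$ over the pairs in $S$. The norm bound gives, for all sets $A$ and $S$,

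$$\sum_{i\in N}M(i,A)^2\le|A|,\qquad M(S)\le\frac{|S|}2,\qquad Q(N)\le\frac m2.\tag{A.4}$$

By the Cauchy–Schwarz inequality, the sum of $|M_{ij}|$ over all pairs is at most $m^{3/2}/2$.

Put $\lambda\equiv(\log m)^3$. Call a nonempty set $S$, of size $s$, **critical** if

$$M(i,S)\ge\gamma\ \text{ for all }i\in S\qquad\text{and}\qquad Q(S)\le s/\lambda.$$

*Step 1: There are at most $(400/\gamma^2)^s$ critical sets of size $s$.* A critical set satisfies $\gamma s\le2M(S)\le s\sqrt{2Q(S)}$. Hence $s\ge\gamma^2\lambda/2$.

Consider a sequence $(i_1,\dots,i_s)$ of distinct agents, and put $A_k\equiv\{i_1,\dots,i_k\}$. For $1\le k<s$, call position $k+1$ **regular** if

$$M(i_{k+1},A_k)\ge\frac{\gamma k}{2s}.$$

All other positions, including the first, are irregular.

Order a critical set $S$ uniformly at random. Given $i_{k+1}=i$, the set $A_k$ is a uniform $k$-subset of $S\setminus\{i\}$. Thus $M(i,A_k)$ has mean at least $\gamma k/s$ and variance at most $(2k/s)\sum_{j\in S}M_{ij}^2$. Apply Chebyshev's inequality and average over $i$. Position $k+1$ is irregular with probability at most

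$$\frac{16Q(S)}{\gamma^2k}\le\frac{16s}{\gamma^2\lambda k}.$$

The expected number of irregular positions is therefore at most

$$1+\frac{16s(1+\log m)}{\gamma^2\lambda}\le\frac s{2\log m}$$

for large $m$, where we use $s\ge\gamma^2\lambda/2$. So at least $s!/2$ orderings of $S$ have at most $s/\log m$ irregular positions.

We now count all sequences with this property. There are at most $2^s$ choices for the set of irregular positions. The agents in those positions contribute a factor of at most $m^{s/\log m}=e^s$. Given $A_k$, the first inequality in (A.4) leaves at most $4s^2/(\gamma^2k)$ choices for the agent in a regular position $k+1$. This bound exceeds 1 for every $k\le s$, so the number of sequences is at most

$$(2e)^s\prod_{k=1}^s\frac{4s^2}{\gamma^2k}=\Big(\frac{8e}{\gamma^2}\Big)^s\frac{s^{2s}}{s!}.$$

Divide by $s!/2$ and use $s!\ge(s/e)^s$. There are at most $2(8e^3/\gamma^2)^s\le(400/\gamma^2)^s$ critical sets of size $s$.

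*Step 2: Tolling every critical set.* Put $t\equiv(2/\gamma)\log(1600/\gamma^2)$. Put each pair in $H_1$ independently with probability $1-\exp(-tM_{ij}^+)$. A critical set of size $s$ has $M(S)\ge\gamma s/2$, so it is untolled with probability at most $(\gamma^2/1600)^s$.

By Step 1, some critical set is untolled with probability at most $\sum_{s\ge1}4^{-s}=1/3$. By Markov's inequality, $|H_1|>tm^{3/2}$ with probability at most $1/2$. We may therefore fix an $H_1$ with at most $tm^{3/2}$ tolls that leaves no critical set untolled.

*Step 3: The remaining coalitions.* Apply Lemma A.1 with the weights $\lambda M_{ij}^2$ and $K=\lfloor m^{3/2}\rfloor$. It yields a network $H_2$ and a vector $h'\ge0$ with $h'(S)\ge\lambda Q(S)$ for every $S$ that is untolled under $H_2$. By (A.4),

$$h'(N)=O\big(\sqrt m\,(\log m)^4\big)\le\gamma m$$

for large $m$. Put $H\equiv H_1\cup H_2$ and $h_i\equiv\gamma+h_i'$, so that $h(N)\le2\gamma m$.

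Suppose that some untolled $S$ has $M(S)>h(S)$, and take such an $S$ that is minimal under inclusion. Minimality gives $M(i,S)>h_i\ge\gamma$ for every $i\in S$. Moreover,

$$\lambda Q(S)\le h'(S)<M(S)\le|S|/2.$$

Thus $S$ is critical and untolled, which contradicts Step 2. ∎

We reduce a general market to Lemma A.3 by means of the following result.

**Grothendieck's factorization theorem** (see Pisier, 2012, Theorem 2.1; the real Grothendieck constant is below 2). *Let $A$ be a real matrix with $\mathbf x^\top A\mathbf y\le\Gamma$ for all vectors $\mathbf x$ and $\mathbf y$ with entries $\pm1$. There are probability vectors $\mu$ on the rows and $\mu'$ on the columns such that, for all real $\mathbf x$ and $\mathbf y$,*

$$|\mathbf x^\top A\mathbf y|\le2\Gamma\Big(\sum_i\mu_ix_i^2\Big)^{1/2}\Big(\sum_j\mu'_jy_j^2\Big)^{1/2}.$$

Let $\mathbf b\ge0$, and let $X^*$ maximize welfare. We may assume that $U^*>0$ and that $X^*$ meets both sides, since otherwise no tolls are needed.

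Every $S$ satisfies $2W(S)\le U(S)\le U^*$. Each side of $X^*$ could participate alone, so $b(X^*)\le2U^*$. Hence $2W(X^*)=U^*-b(X^*)\ge-U^*$.

Let $A$ be the cross-side matrix of $\mathbf W$ restricted to $X^*$. Given sign vectors $\mathbf x$ and $\mathbf y$, let $S$ be the set of agents whose sign is positive. Then

$$\mathbf x^\top A\mathbf y=2W(S)+2W(X^*\setminus S)-W(X^*)\le\tfrac52U^*.$$

Apply the theorem with $\Gamma=\frac52U^*$, and write $\mu_i$ for the weight of agent $i$ on either side.

Replace each $i\in X^*$ by $c_i\equiv\lfloor n\mu_i\rfloor+1$ clones. The number $m$ of clones lies between $2n$ and $3n$. Give a clone of $i$ and a clone of $j$ the interaction value

$$\frac n{5U^*}\cdot\frac{W_{ij}}{c_ic_j},$$

and call the resulting matrix $M$.

This matrix has operator norm at most 1. To see why, take a vector on the clones of one side, and let $x_i$ be its average over the clones of $i$. Then $n\sum_i\mu_ix_i^2\le\sum_ic_ix_i^2$, which is at most the squared length of the vector. The same holds on the other side. The factorization therefore bounds the norm of the cross-side block by 1, and the symmetric matrix has the same norm as this block.

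Apply Lemma A.3 with $\gamma=\varepsilon/30$. Toll two agents whenever some pair of their clones is tolled. Give each agent $5U^*/n$ times the total rent of that agent's clones.

If $S\subseteq X^*$ is untolled, so is the set of all its clones, and that set has $M$-value $nW(S)/(5U^*)$. The new rents therefore deter walkouts from $X^*$. They total at most

$$\frac{5U^*}n\cdot2\gamma\cdot3n=\varepsilon U^*.$$

The number of tolls is $O(n^{3/2}g(\varepsilon))$. Proposition 1 completes the proof of the upper bound.

#### Part 2: The Lower Bound

By Bertrand's postulate, for large $n$ there is an odd prime $q$ with $2q^2\le n\le8q^2$. We construct a market with $2q^2$ agents. The remaining agents have zero values and, as in Appendix A.2, can be ignored.

Index the agents on each side by the points of the plane $\mathbb F_q^2$. The plane has $q+1$ directions. Call half of them attractive and the other half repulsive. For agents on opposite sides, set

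$$W_{ij}=\begin{cases}1/q&\text{if their points differ and are joined in an attractive direction,}\\-1/q&\text{if their points differ and are joined in a repulsive direction,}\\0&\text{if their points coincide.}\end{cases}$$

Set $b_i=2$ for every agent in the plane.

*Step 1: Excluding agents is costly.* Let $E_\theta$ be the matrix that averages a function on the plane along the lines of direction $\theta$. Let $\bar E$ average over the whole plane. For $\theta\ne\theta'$, we have $E_\theta E_{\theta'}=\bar E$. The matrices $E_\theta-\bar E$ are therefore orthogonal projections onto mutually orthogonal subspaces.

Because the two kinds of direction are equally numerous, the cross-side matrix equals $\sum_\theta\pm(E_\theta-\bar E)$, with a plus sign for attractive directions. Its norm is at most 1, and its rows and columns sum to zero. With $Z\equiv N\setminus X$, it follows that $W(X)=W(Z)\le|Z|/2$. Hence

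$$U^*=U(N)=4q^2\qquad\text{and}\qquad U^*-U(X)\ge|Z|.\tag{A.5}$$

*Step 2: Some direction has few tolls.* Put $d\equiv g(\varepsilon)/9$, and suppose that $|H|\le(d-1)q^3/4$. Every toll between distinct points belongs to exactly one direction. Some attractive direction therefore has at most $(d-1)q^2/2$ such tolls. At least half of its $q$ lines have at most $(d-1)q$ such tolls each. Call these lines sparse.

Let $G$ consist of the $2q$ agents on a sparse line. Add to the tolls inside $G$ the $q$ pairs with coinciding points, for a total of at most $dq$. Every other cross-side pair in $G$ has the value $1/q$.

If $h$ deters walkouts from $X$ in the original market, then $qh$ deters walkouts from $X\cap G$ in the unit market of size $q$ with this enlarged network. For small $\varepsilon$ and large $n$, Lemma A.2 with $\eta=1/2$ gives

$$|Z\cap G|+h(X\cap G)\ge\frac{q\log d}d.$$

*Step 3: Adding up.* The sparse lines are disjoint, and there are at least $q/2$ of them. By (A.5), for every $X$ and every $h$ that deters walkouts from $X$,

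$$U^*-U(X)+h(X)\ge|Z|+h(X)\ge\frac{q^2\log d}{2d}=\frac{\log d}{8d}\,U^*.$$

As $\varepsilon\to0$, the factor $\log d/(8d)$ is asymptotic to $9\varepsilon/8$. By Proposition 1, $\Pi(H)<(1-\varepsilon)U^*$ for small $\varepsilon$ and large $n$. Therefore

$$K_2(n,\varepsilon)>\frac{(d-1)q^3}4\ge c\,n^{3/2}g(\varepsilon)$$

for an absolute constant $c>0$. ∎

## References

Alon, Noga and Vojtěch Rödl, "Sharp Bounds for Some Multicolor Ramsey Numbers," *Combinatorica*, 2005, 25, 125–141.

Axenovich, Maria, Jean-Sébastien Sereni, Richard Snyder, and Lea Weber, "Bipartite Independence Number in Graphs with Bounded Maximum Degree," *SIAM Journal on Discrete Mathematics*, 2021, 35 (2), 1136–1148.

Bernstein, Shai and Eyal Winter, "Contracting with Heterogeneous Externalities," *American Economic Journal: Microeconomics*, 2012, 4 (2), 50–76.

Chakraborti, Debsoumya, "Extremal Bipartite Independence Number and Balanced Coloring," *European Journal of Combinatorics*, 2023.

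Chan, Lester T., "Divide and Conquer in Two-Sided Markets: A Potential-Game Approach," *RAND Journal of Economics*, 2021, 52 (4), 839–858.

Chan, Lester T., "Weight-Ranked Divide-and-Conquer Contracts," *Theoretical Economics*, 2025, 20, 857–882.

Dybvig, Philip H. and Chester S. Spatt, "Adoption Externalities as Public Goods," *Journal of Public Economics*, 1983, 20 (2), 231–247.

Fortuin, C. M. and P. W. Kasteleyn, "On the Random-Cluster Model: I. Introduction and Relation to Other Models," *Physica*, 1972, 57, 536–564.

Halac, Marina, Ilan Kremer, and Eyal Winter, "Monitoring Teams," *American Economic Journal: Microeconomics*, 2024, 16 (3).

Haussler, David and Emo Welzl, "ε-Nets and Simplex Range Queries," *Discrete and Computational Geometry*, 1987, 2, 127–151.

Hoshino, Tetsuya and Romans Pancs, "Estimating Pair-Specific Network Effects in Binary-Action Games: Two-Sided Markets via Restricted Boltzmann Machines," working paper, April 2026.

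Kleinberg, Jon and Éva Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *Journal of the ACM*, 2002, 49 (5), 616–639.

Kleitman, Daniel J. and Kenneth J. Winston, "On the Number of Graphs without 4-Cycles," *Discrete Mathematics*, 1982, 41, 167–172.

Komlós, János, János Pach, and Gerhard Woeginger, "Almost Tight Bounds for ε-Nets," *Discrete and Computational Geometry*, 1992, 7, 163–173.

Morris, Stephen, Daisuke Oyama, and Satoru Takahashi, "On the Joint Design of Information and Transfers," working paper, 2022.

Paley, R. E. A. C., "On Orthogonal Matrices," *Journal of Mathematics and Physics*, 1933, 12, 311–320.

Pisier, Gilles, "Grothendieck's Theorem, Past and Present," *Bulletin of the American Mathematical Society*, 2012, 49 (2), 237–323.

Segal, Ilya, "Contracting with Externalities," *Quarterly Journal of Economics*, 1999, 114 (2), 337–388.

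Segal, Ilya, "Coordination and Discrimination in Contracting with Externalities: Divide and Conquer?," *Journal of Economic Theory*, 2003, 113 (2), 147–181.

Weyl, E. Glen, "A Price Theory of Multi-Sided Platforms," *American Economic Review*, 2010, 100 (4), 1642–1672.

Winter, Eyal, "Incentives and Discrimination," *American Economic Review*, 2004, 94 (3), 764–773.
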